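# Reading Off Families of Sets - A One Layer Proof of Hypergraph Network Expressivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expressivity of a message passing network is usually established by making it simulate the Weisfeiler-Leman (WL) test. Srinivasan, Zheng and Karypis argue in this way that their hypergraph network separates two hypergraphs whenever WL separates their line graphs or the star expansions of their duals. Their proof equips the input with unique identifiers. We show that in this setting no simulation is needed: one layer with explicit weights writes down the incidence matrix, and so separates all non-isomorphic hypergraphs. We also show that the identifiers cannot simply be dropped, since with the default all-ones features the line graph clause is false. For networks without identifiers, we prove the star expansion clause, repair the line graph clause, and determine exactly which pairs can be separated.

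## 1 Introduction

Many datasets record interactions among groups, such as the authors of an article or the members of a committee. Hypergraph neural networks learn from these data by passing messages between each group and its members. A basic question about such a network is which hypergraphs it can tell apart.

For graphs, message passing has the power of the 1-WL test [8, 12], and Bravo et al. [3] give a short proof of this even for scalar states. For hypergraphs, Böker [2] relates color refinement to WL on the incidence graph, and Huang and Yang [4] show that their UniGNN model matches this test. The main theorem of Srinivasan, Zheng and Karypis [10] goes further, because it also covers WL on the *line graph*. Their proof is the only one we know that addresses both clauses. It has three parts: (1) a simulation of WL on the line graph; (2) a simulation of WL on the dual, for which every vertex and hyperedge receives a unique identifier; (3) an argument combining the two with the family of stars. Both simulations defer their inductions to [12, Lemma 2 and Theorem 3].

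In this work, we replace all three parts by one observation: the sum of the one-hot identifiers in a hyperedge is its column of the incidence matrix. The principle behind this is not ours. One-hot identifiers are used by Murphy et al. [9], and Loukas [6] remarks that a graph network with identifiers and a sufficiently powerful readout needs only one layer. We carry this out explicitly in the architecture of [10].

*This paper makes three contributions.* (1) It proves the theorem of [10], in the setting of the original proof, with no induction and no auxiliary result. The WL hypothesis and the hyperedge identifiers turn out to be unnecessary. (2) It refutes the reading of that theorem in which the network sees only all-ones features. (3) It proves what remains true without identifiers.

## 2 Preliminaries

We write $\otimes$ for concatenation, $\{\!\{\cdot\}\!\}$ for a multiset, and $\mathbf u_i$ for the $i$-th unit vector.

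**(Hypergraph)** A hypergraph $H$ has a finite vertex set $V$ and a set $E$ of nonempty subsets of $V$ whose union is $V$. Vertices and hyperedges carry feature vectors, padded with zeros to a common length. The *default* features are all-ones vectors. The incidence matrix $\mathbf I$ has $\mathbf I_{ve}=1$ if $v\in e$, and $0$ otherwise. Isomorphisms ignore features unless we call them *attributed*. We call $V$ and $E$ the two *sides* of $H$, and put $N(e)=e$ and $N(v)=\{e\in E: v\in e\}$.

**(Star Expansion and Dual)** The star expansion is the bipartite graph on $V\sqcup E$ with neighborhoods $N(\cdot)$. The dual $H^\star$ has vertex set $E$ and one hyperedge $N(v)$ for each $v\in V$. Thus $H$ and $H^\star$ have the same star expansion, with the sides exchanged. In the *colored* star expansion, each node is colored by its side and its feature.

**(Line Graph and Line Multigraph)** Both have node set $E$. In the line graph $L_H$, distinct $e,e'$ are joined by one edge if they intersect. In the line multigraph, they are joined by $|e\cap e'|$ edges. We call $H$ *linear* if distinct hyperedges share at most one vertex.

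**(1-WL Test)** On a graph or multigraph $G$, start from a coloring $c^0$, constant unless specified, and set
$$c^k(x)=\big(c^{k-1}(x),\ \{\!\{c^{k-1}(y):y\in N_G(x)\}\!\}\big),$$
counting neighbors with multiplicity. The test *distinguishes* two graphs if their multisets of colors differ in some round.

**(Identifiers)** Given a bound $n\ge |V|$, number the vertices with distinct elements of $\{1,\dots,n\}$, in any way. A network *with identifiers* receives $\mathbf u_i\in\mathbb R^n$ in front of the feature of vertex $v_i$.

**(Determination)** Within a family of hypergraphs, $a(x)$ *determines* $b(x)$ if $a(x)=a(x')$ implies $b(x)=b(x')$ whenever $x,x'$ are both vertices or both hyperedges. They may belong to different members of the family.

### 2.1 Problem Setup

The main theorem of [10], the second theorem of its Section 3.1, concerns the representation $\Gamma$ defined below. It asserts the following.

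> **(S)** Suppose $H_1\not\cong H_2$ are finite and have no isolated vertices, and WL distinguishes either their line graphs or the star expansions of their duals. Then $\Gamma(H_1)\ne\Gamma(H_2)$ for some choice of network and parameters.

**With identifiers.** The proof in [10] treats the assignment of identifiers as part of constructing the network. We prove all of (S) in this setting.

**Without identifiers.** The statement itself does not mention identifiers, so one may also read it as allowing only the given features. Under that reading (S) is false, and we prove a sharp replacement.

## 3 Learning Framework and Theory

The network of [10] starts from the input vectors $\mathbf h^0_v,\mathbf h^0_e$ and computes, for $k=1,\dots,K$,

$$\mathbf h^k_e=\sigma\Big(\mathbf W^k_E\Big(\mathbf h^{k-1}_e\otimes f^k\big(\{\!\{\mathbf h^{k-1}_v\otimes p^k(\{\!\{\mathbf h^{k-1}_{e'}:e'\ni v\}\!\}):v\in e\}\!\}\big)\Big)\Big),\tag{1}$$

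$$\mathbf h^k_v=\sigma\Big(\mathbf W^k_V\Big(\mathbf h^{k-1}_v\otimes g^k\big(\{\!\{\mathbf h^{k-1}_e\otimes q^k(\{\!\{\mathbf h^{k-1}_{v'}:v'\in e\}\!\}):e\ni v\}\!\}\big)\Big)\Big).\tag{2}$$

Its output is
$$\Gamma(H)=\phi(\{\!\{\mathbf h^K_v:v\in V\}\!\})\otimes\rho(\{\!\{\mathbf h^K_e:e\in E\}\!\}).\tag{3}$$

By the definition of the model, $f^k,g^k,p^k,q^k,\phi,\rho$ are injective set functions. As in [12], they act on multisets. We write $\mu$ for any such function of the appropriate input dimension, and give an explicit one in Section 7.1. Adding output coordinates to an injective function keeps it injective.

The activation $\sigma$ acts entrywise and may be any non-constant function. Throughout, we fix $t\in\mathbb R$ with $\sigma(t)\neq\sigma(0)$.

On either side, the new state of $x$ is computed from its *message*
$$M^k(x)=\Big(\mathbf h^{k-1}_x,\ \{\!\{\big(\mathbf h^{k-1}_y,\{\!\{\mathbf h^{k-1}_z:z\in N(y)\}\!\}\big):y\in N(x)\}\!\}\Big).$$

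### 3.1 Theory

We begin with one limitation and one capability of the layers. The proofs for this section are in Section 7.2.

**Property 1 (Regular Hypergraphs).** *Let $H_1,H_2$ have equally many vertices, equally many hyperedges, and default features. Suppose that, in both, every hyperedge has size $r$ and every vertex has degree $s$. Then every network without identifiers gives $\Gamma(H_1)=\Gamma(H_2)$.*

Section 7.1 gives such a pair with line graphs $K_4$ and $C_4$, which refutes (S) without identifiers.

**Property 2 (Lossless Layers).** *For every finite family of inputs and every $K$, there is a network in which $\mathbf h^k_x$ determines $M^k(x)$ for $1\le k\le K$.*

Our main result uses neither property.

**Theorem 1.** *For every $n$ there is a one layer network with identifiers such that $\Gamma(H_1)\ne\Gamma(H_2)$ for all non-isomorphic $H_1,H_2$ with at most $n$ vertices, however their vertices are numbered. In particular, (S) holds with identifiers.*

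We turn to networks without identifiers. Part (a) below is the counterpart of the known equivalences [4, 8, 12] for this architecture, and its proof is the standard one. The same induction yields part (b).

**Theorem 2.** *Let $H_1,H_2$ have arbitrary features.*

*(a) Some network without identifiers separates them if and only if WL distinguishes their colored star expansions.*

*(b) Such a network exists whenever WL distinguishes the star expansions of their duals, or their line multigraphs.*

**Corollary 1.** *Without identifiers, the star expansion clause of (S) holds for all hypergraphs, and all of (S) holds for linear hypergraphs.*

The output in Theorem 1 depends on the numbering, as does the construction with identifiers in [10]. Extra layers remove this dependence, and also account for features.

**Remark 1 (Separate Exchangeability).** *For every finite family of hypergraphs with features, there is a network with identifiers such that, for all members $H_1,H_2$ and all numberings, $\Gamma(H_1)=\Gamma(H_2)$ if and only if there is an attributed isomorphism between them. On this family, $\Gamma$ is therefore unchanged by row and column permutations of the incidence matrix.*

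The proof of the remark uses the flooding argument of distributed computing [5, 6]. Networks that become independent of identifiers only in their last layer also appear in [1].

## 4 Results

Table 1 lists whether each hypothesis guarantees a separating network.

| Hypothesis on $H_1,H_2$ | With identifiers | Without identifiers |
|---|---|---|
| WL distinguishes the star expansions of the duals | Yes, one layer | Yes |
| WL distinguishes the line multigraphs | Yes, one layer | Yes |
| WL distinguishes the line graphs | Yes, one layer | No in general; yes if both are linear |
| $H_1\not\cong H_2$ | Yes, one layer | No in general |

*Table 1: The middle column is Theorem 1. The last column follows from Theorem 2, Corollary 1 and Section 7.1.*

## 5 Discussion

A proof by simulation has to follow the WL colors through every round, for each auxiliary graph. Theorem 1 avoids this because an injective readout of the columns of $\mathbf I$ already contains the whole hypergraph. The depth drops to one, the two clauses need no separate treatment, and one explicit weight matrix serves all pairs of a given size.

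The counterexample also locates a gap in the first part of the original proof, which treats (1) as an aggregation over neighbors in $L_H$. In fact, $e$ hears from $e'$ once for each shared vertex. Without identifiers, two messages from one neighbor can look the same as one message from each of two neighbors, an obstacle noted for graphs in [11]. Thus [10] introduces identifiers for the clause that does not need them, while the clause argued without them is the one that fails.

Like (S), our results assert only that suitable parameters exist. The widths may be large, and we make no claim about training.

## 6 Conclusions

With the identifiers that its original proof allows, the expressivity theorem of [10] follows from summing unit vectors, and it holds for all non-isomorphic pairs. Without them, the network has exactly the power of WL on the colored star expansion, and the theorem becomes true once the line graph is replaced by the line multigraph.

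## 7 APPENDIX

### 7.1 Examples

**A counterexample to (S) without identifiers.** On the vertex set $\{1,\dots,6\}$, with default features, take
$$E_1=\{123,\ 145,\ 246,\ 356\},\qquad E_2=\{123,\ 124,\ 356,\ 456\}.$$
Any two hyperedges of $E_1$ intersect, so $L_{H_1}=K_4$. In $E_2$, the disjoint pairs are exactly $\{123,456\}$ and $\{124,356\}$, so $L_{H_2}=C_4$. These line graphs have degrees $3$ and $2$. Hence WL distinguishes them in its first round, and $H_1\not\cong H_2$.

In both hypergraphs, however, every hyperedge has size $3$ and every vertex has degree $2$. By Property 1, $\Gamma(H_1)=\Gamma(H_2)$ for every depth and all parameters.

**An injective set function.** The model assumes such functions. For completeness, we recall the power sum construction [7, 13]. On multisets of at most $b$ vectors in $\mathbb R^d$, let $\mu(S)$ list the sums over $S$ of all monomials of degree at most $2b$.

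If $S\neq S'$, choose a vector $\mathbf a$ with different multiplicities in them. Let $P(\mathbf x)=\prod_{\mathbf z}\langle\mathbf x-\mathbf z,\mathbf a-\mathbf z\rangle$, where $\mathbf z$ runs over the other vectors occurring in $S$ or $S'$. This polynomial has degree at most $2b$, vanishes at each $\mathbf z$, and is nonzero at $\mathbf a$. Its sums over $S$ and $S'$ therefore differ, so $\mu(S)\ne\mu(S')$. For hypergraphs with at most $n$ vertices, $b=2^n$ suffices.

### 7.2 Proofs of Properties, Remarks and Theorems

**Property 1 (Regular Hypergraphs).**

*Proof.* We claim that after each layer all vertices of both hypergraphs share one state, and all hyperedges share one state. This holds for the default features. If it holds after layer $k-1$, then $M^k(x)$ depends only on these two states, on $r$ and $s$, and on the side of $x$. So it holds after layer $k$. Since the numbers of vertices and of hyperedges agree, the arguments of $\phi$ and $\rho$ in (3) agree. ∎

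**Property 2 (Lossless Layers).**

*Proof.* Take any injective set functions, and append a last coordinate $1$ to each $f^k$ and $g^k$. We choose the weights one layer at a time, separately for each side.

Let $\mathbf a_x$ be the vector to which the weight matrix is applied in (1) or (2). By injectivity, $\mathbf a_x$ determines $M^k(x)$. Only finitely many such vectors occur. Any two distinct ones $\mathbf a,\mathbf a'$ are linearly independent, since both end in $1$. So there is a row $\mathbf w$ with $\mathbf w\mathbf a=t$ and $\mathbf w\mathbf a'=0$.

Let $\mathbf W$ have one such row for each pair, or a single zero row if there are no pairs. As $\sigma(t)\neq\sigma(0)$, the state $\sigma(\mathbf W\mathbf a_x)$ determines $\mathbf a_x$. ∎

**Theorem 1.** *One layer with identifiers separates all non-isomorphic hypergraphs with at most $n$ vertices.*

*Proof.* Take $K=1$ and the injective function $f^1(S)=\big(\sum_{\mathbf s\in S}\mathbf s\big)\otimes\mu(S)$. In (1), the vector contributed by $v_i\in e$ begins with $\mathbf u_i$. So the first $n$ coordinates of the value of $f^1$ are $\sum_{v_i\in e}\mathbf u_i$. Let $\mathbf W^1_E$ select these coordinates and multiply them by $t$, and choose the rest of the network arbitrarily. Then
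$$(\mathbf h^1_e)_i=\begin{cases}\sigma(t)&\text{if } v_i\in e,\\ \sigma(0)&\text{otherwise.}\end{cases}$$
Since $\sigma(t)\ne\sigma(0)$, the state $\mathbf h^1_e$ determines the set $\{i:v_i\in e\}$.

Suppose $\Gamma(H_1)=\Gamma(H_2)$. As $\rho$ is injective, $E_1$ and $E_2$ give the same family of subsets of $\{1,\dots,n\}$. There are no isolated vertices, so matching vertices with equal numbers is an isomorphism from $H_1$ to $H_2$. ∎

**Theorem 2.** *Without identifiers, the network matches WL on the colored star expansion, and is at least as strong as WL on the star expansion of the dual and on the line multigraph.*

*Proof.* Part 1: existence, in (a) and (b). Let $G$ denote any one of these three constructions, and suppose that WL distinguishes the resulting graphs in round $K$. We may take $K\geq1$, since each color contains the previous one. Use the $K$ layer network of Property 2 for $\{H_1,H_2\}$.

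For a node $x$ of $G$, the message $M^k(x)$ determines $\mathbf h_x^{k-1}$ and $\{\!\{\mathbf h^{k-1}_y:y\in N_G(x)\}\!\}$. For the star expansions this is immediate, as $N_G=N$. For the line multigraph, take the multiset sum of the inner multisets of $M^k(e)$. Each hyperedge $e'$ contributes its state $|e\cap e'|$ times, so deleting $|e|$ copies of $\mathbf h^{k-1}_e$ leaves the required multiset. Here $|e|$ is known, being the size of the outer multiset.

Now $\mathbf h^0_x$ determines $c^0(x)$. By Property 2, the previous paragraph and induction, $\mathbf h^k_x$ determines $c^k(x)$ for all $k\le K$. Since $\phi$ and $\rho$ are injective, $\Gamma(H_1)=\Gamma(H_2)$ would give equal multisets of states on each side. The multisets of colors in round $K$ would then be equal, a contradiction.

Part 2: the converse in (a). Fix any network without identifiers, and let $c^k$ denote the WL colors of the colored star expansions. These colors record the side, and $c^0(x)$ determines $\mathbf h^0_x$. Unfolding two rounds, $c^{2k}(x)$ determines
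$$\Big(c^{2k-2}(x),\ \{\!\{\big(c^{2k-2}(y),\{\!\{c^{2k-2}(z):z\in N(y)\}\!\}\big):y\in N(x)\}\!\}\Big).$$
By induction it therefore determines $M^k(x)$, and hence $\mathbf h^k_x$. So equal multisets of colors in round $2K$ force $\Gamma(H_1)=\Gamma(H_2)$. ∎

**Corollary 1.**

*Proof.* Apply Theorem 2(b). The line multigraph of a linear hypergraph is its line graph. ∎

**Remark 1 (Separate Exchangeability).**

*Proof.* Let $n$ and $m$ bound the numbers of vertices and hyperedges in the family. Choose the first $m$ layers by Property 2, applied to all numberings of all members.

The *record* of a hyperedge $e$ is $(\mathbf h^0_e,\{\mathbf h^0_v:v\in e\})$. Let $R_k(e)$ be the set of records of the hyperedges at distance at most $k-1$ from $e$ in $L_H$. The message $M^1(e)$ determines $R_1(e)$. For $k\ge2$,
$$R_k(e)=\bigcup_{e':\,e'\cap e\ne\emptyset}R_{k-1}(e'),$$
and the inner multisets of $M^k(e)$ contain the states of exactly these $e'$. By induction, $\mathbf h^m_e$ determines $R_m(e)$. This set lists the whole connected component of $e$, with its vertex numbers and features. Hence $\mathbf h^m_e$ determines the attributed isomorphism type $\tau(e)$ of that component.

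Number the finitely many types that occur. In layer $m+1$, the argument $S$ of $f^{m+1}$ at $e$ determines the states of the hyperedges meeting $e$, because $p^{m+1}$ is injective. All of these hyperedges have type $\tau(e)$. So $T(S)=\mathbf u_{\tau(e)}$ is well defined on the arguments that occur, and we put $T=\mathbf 0$ elsewhere. Take the injective function $f^{m+1}=T\otimes\mu$. Let $\mathbf W_E^{m+1}$ select the coordinates of $T$ and multiply them by $t$, and let $\mathbf W^{m+1}_V=\mathbf 0$.

All vertices now have the same final state, and each hyperedge has final state $\sigma(t\,\mathbf u_{\tau(e)})$. Thus $\Gamma$ is independent of the numbering and invariant under attributed isomorphisms.

Conversely, since $\rho$ is injective, $\Gamma(H)$ determines how many hyperedges have each type $\tau$. Dividing by the number of hyperedges in one component of type $\tau$ gives the number of such components. These numbers determine $H$ up to attributed isomorphism. ∎
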